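# A short proof of concentration for discrepancy–based ABC via a single test function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Legramanti, Durante and Alquier proved a concentration theorem for approximate Bayesian computation (ABC) under any integral probability semimetric whose test functions are uniformly bounded and have vanishing Rademacher complexity. Their proof applies three times an exponential inequality for the supremum of an empirical process, which in turn rests on a martingale argument. We show that no such inequality is needed. Parameters close to the optimum only have to be accepted with constant probability, and this follows from a first moment. Distant parameters have to be rejected with overwhelming probability, but one test function, chosen before the synthetic data are drawn, suffices to reject them. The resulting proof takes less than a page, starting from the definitions. It gives the theorem with its original constants and with one term removed from the radius. It also shows that the Rademacher complexity only has to be controlled at the data–generating process and at nearly optimal parameters.

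**Keywords—** ABC, integral probability semimetric, posterior concentration, Rademacher complexity, witness function

## 1 Introduction

Many statistical models are easy to simulate although their likelihood cannot be evaluated. Rejection ABC handles such models by drawing a parameter from the prior, generating a synthetic sample, and keeping the parameter if this sample resembles the observed one. Resemblance can be measured directly on the two empirical distributions, for instance by maximum mean discrepancy (Park et al., 2016) or Wasserstein distance (Bernton et al., 2019). Both are integral probability semimetrics (IPS), that is, suprema of differences of expectations over a class of test functions (Müller, 1997).

Concentration results for ABC compare two quantities: the acceptance probability of a distant parameter and the overall acceptance probability. Frazier et al. (2018, Theorem 1) and Bernton et al. (2019, Section 3) control both through an assumed deviation bound for the synthetic data, while Nguyen (2026, Theorem 3.2) starts from assumed bounds on the acceptance probabilities. Legramanti et al. (2022, Theorem 1) obtained an explicit result for the IPS class, with conditions on the test functions in place of such assumptions. Their tool is a uniform exponential inequality (Wainwright, 2019, Theorem 4.10), proved by combining symmetrization with the bounded differences inequality of McDiarmid (1989). The journal version of their article relies on the same tool (Legramanti et al., 2025, Lemma 2.1), and we know of no earlier proof of the theorem that avoids it.

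In this article we give such a proof. It exploits an asymmetry: accepting a synthetic sample requires agreement on *every* test function, whereas rejecting it requires disagreement on only *one*. The theorem needs an exponential estimate only for rejection, so that estimate concerns an ordinary average of bounded random variables.

The individual ingredients are classical. We retain the comparison of acceptance probabilities, and the division of the tolerance into thirds, from the works above. Separating two distributions by one witness function underlies the minimum distance estimators of Yatracos (1985), the tests of Baraud (2021) and the Bayes–like posteriors of Baraud (2022). Bounding the probability of a convex set by that of a half–space is standard in large deviations; see Csiszár (1984) for related bounds on convex sets of measures. Our contribution is to use this device to remove the concentration of suprema from the ABC theorem.

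Section 2 fixes the notation and explains the idea. Section 3 states the theorem, compares the two proofs and records some consequences, and Section 4 discusses the scope of the argument. The proofs are in Appendix A. That of Theorem 1 derives every estimate it needs from the inequalities of Jensen and Markov.

## 2 IPS–ABC and its acceptance probability

Let $\mathcal P(\mathcal Y)$ be the set of probability measures on the sample space $\mathcal Y$. We write $\mu f=\int f\,d\mu$, and $\hat\mu_{x_{1:n}}=n^{-1}\sum_{i=1}^n\delta_{x_i}$ for the empirical distribution of $x_{1:n}\in\mathcal Y^n$. Throughout, $\mathfrak F$ is a nonempty, uniformly bounded class of measurable real functions on $\mathcal Y$. As usual, the suprema over $\mathfrak F$ that appear below are assumed measurable.

**Definition 1 (Integral probability semimetric)** *For $\mu_1,\mu_2\in\mathcal P(\mathcal Y)$, set*
$$\mathcal D_{\mathfrak F}(\mu_1,\mu_2)=\sup_{f\in\mathfrak F}|\mu_1f-\mu_2f|.$$

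This quantity is symmetric and obeys the triangle inequality.

**Definition 2 (Rademacher complexity)** *Let $x_{1:n}$ be i.i.d. from $\mu$, and let $\epsilon_{1:n}$ be independent uniform signs, independent of $x_{1:n}$. Set*
$$\mathfrak R_{\mu,n}(\mathfrak F)=\mathbb E\sup_{f\in\mathfrak F}\Big|\frac1n\sum_{i=1}^n\epsilon_if(x_i)\Big|,\qquad \mathfrak R_n(\mathfrak F)=\sup_{\mu\in\mathcal P(\mathcal Y)}\mathfrak R_{\mu,n}(\mathfrak F).$$

Consider a model $\{\mu_\theta:\theta\in\Theta\}$ depending measurably on $\theta$, a prior $\pi$, observed data $y_{1:n}$ and a threshold $\varepsilon_n$. With $z_{1:n}$ i.i.d. from $\mu_\theta$ and $y_{1:n}$ held fixed, the parameter $\theta$ is accepted with probability
$$a_n(\theta)=\mathbb P_{z_{1:n}}\big[\mathcal D_{\mathfrak F}(\hat\mu_{z_{1:n}},\hat\mu_{y_{1:n}})\le\varepsilon_n\big].$$
The IPS–ABC posterior is
$$\pi_n^{(\varepsilon_n)}(B)=\frac{\int_Ba_n\,d\pi}{\int_\Theta a_n\,d\pi},\tag{1}$$
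provided that the denominator is positive.

To bound (1), Legramanti et al. (2022) use the following fact, valid when all test functions are bounded by $b$ and $x_{1:n}$ is i.i.d. from $\mu$:
$$\mathbb P\big[\mathcal D_{\mathfrak F}(\hat\mu_{x_{1:n}},\mu)>2\mathfrak R_{\mu,n}(\mathfrak F)+t\big]\le e^{-nt^2/2b^2},\qquad t\ge0.\tag{2}$$
We display (2) only for comparison. It enters their proof because, if $\mathcal D_{\mathfrak F}(\mu_\theta,\hat\mu_{y_{1:n}})>\varepsilon_n+t$, then acceptance forces $\mathcal D_{\mathfrak F}(\hat\mu_{z_{1:n}},\mu_\theta)>t$.

This implication records how far $\hat\mu_{z_{1:n}}$ must move from $\mu_\theta$, but discards the direction. The move must be *towards* $\hat\mu_{y_{1:n}}$, and this direction is known before $z_{1:n}$ is drawn. It therefore suffices to follow one function that separates $\mu_\theta$ from $\hat\mu_{y_{1:n}}$.

## 3 Concentration and robustness via a single test function

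The assumptions are those of Legramanti et al. (2022). Put $\varepsilon^*=\inf_{\theta\in\Theta}\mathcal D_{\mathfrak F}(\mu_\theta,\mu^*)$, where $\mu^*$ is the data–generating process.

- (C1) The observations $y_1,\dots,y_n$ are independent with common law $\mu^*$.
- (C2) There are $L,c_\pi>0$ and $\varepsilon_0\in(0,1]$ such that $\pi(\{\theta:\mathcal D_{\mathfrak F}(\mu_\theta,\mu^*)\le\varepsilon^*+\bar\varepsilon\})\ge c_\pi\bar\varepsilon^L$ whenever $0<\bar\varepsilon\le\varepsilon_0$.
- (C3) There is $b>0$ such that $\|f\|_\infty\le b$ for every $f\in\mathfrak F$.
- (C4) $\mathfrak R_n(\mathfrak F)\to0$ as $n\to\infty$.

The only role of (C4) is to guarantee that there are sequences $\bar\varepsilon_n\to0$ with $\bar\varepsilon_n/\mathfrak R_n(\mathfrak F)\to\infty$.

### 3.1 Concentration

The argument works at a fixed sample size, so we state the result in that form.

**Theorem 1 (Concentration)** *Assume (C1)–(C3). Let $\bar\varepsilon_n\in(0,\varepsilon_0]$ satisfy $\bar\varepsilon_n\ge12\,\mathfrak R_n(\mathfrak F)$, and set $\varepsilon_n=\varepsilon^*+\bar\varepsilon_n$. With $\mathbb P_{y_{1:n}}$–probability at least $1-6\mathfrak R_n(\mathfrak F)/\bar\varepsilon_n$, the posterior (1) is well defined and, for every $M_n>1$,*
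$$\pi_n^{(\varepsilon_n)}\bigg(\bigg\{\theta:\mathcal D_{\mathfrak F}(\mu_\theta,\mu^*)>\varepsilon^*+\frac{4\bar\varepsilon_n}3+\Big[\frac{2b^2}n\log\frac{M_n}{\bar\varepsilon_n^L}\Big]^{1/2}\bigg\}\bigg)\le\frac{2\cdot3^L}{c_\pi M_n}.\tag{3}$$
*In particular, if $\bar\varepsilon_n\to0$ and $\bar\varepsilon_n/\mathfrak R_n(\mathfrak F)\to\infty$, then (3) holds with $\mathbb P_{y_{1:n}}$–probability tending to one.*

Theorem 1 of Legramanti et al. (2022) is the last assertion with the further hypothesis $n\bar\varepsilon_n^2\to\infty$ and with $2\mathfrak R_n(\mathfrak F)$ added to the radius. A larger radius gives a smaller set in (3), so their theorem follows in full, including misspecified models and arbitrary sequences $M_n>1$. The removed term is $o(\bar\varepsilon_n)$, so under their hypotheses the rate is the same.

Both proofs need three estimates, which they obtain as follows.

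| Estimate | Legramanti et al. (2022) | This article |
|---|---|---|
| $\hat\mu_{y_{1:n}}$ is close to $\mu^*$ | inequality (2) | first moment |
| Nearly optimal $\theta$ are accepted with probability at least $1/2$ | inequality (2) | the same first moment |
| Distant $\theta$ are accepted with exponentially small probability | inequality (2) | tail of one scalar average |

The first moment comes from symmetrization, and the scalar tail from the lemma of Hoeffding (1963). Both of these are already steps in the proof of (2). The rest of that proof disappears: the bounded differences property of the supremum, its Doob martingale, the conditional bounds on the increments and the Azuma–Hoeffding iteration. The only step added is the choice of a function from the supremum in Definition 1.

Because distant parameters are now handled without any notion of complexity, the same proof yields a local statement. Let
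$$E_n=\{\theta:\mathcal D_{\mathfrak F}(\mu_\theta,\mu^*)\le\varepsilon^*+\bar\varepsilon_n/3\}.$$

**Proposition 1 (Concentration under local control of the complexity)** *Theorem 1 remains true if $\mathfrak R_n(\mathfrak F)$ is replaced throughout by the supremum of $\mathfrak R_{\mu,n}(\mathfrak F)$ over $\mu\in\{\mu^*\}\cup\{\mu_\theta:\theta\in E_n\}$.*

This covers cases in which (C4) fails even when its supremum is restricted to the model.

**Example 1 (Poisson model under total variation)** Let $\mathcal Y=\{0,1,\dots\}$ and $\mathfrak F=\{f:\|f\|_\infty\le1\}$. Let $\mu_\theta$ be Poisson with mean $\theta>0$, let $\mu^*=\mu_{\theta^*}$, and let $\pi$ have a positive continuous density. As $\theta\to\infty$, the $n$ draws are distinct with probability tending to one, and $\mathfrak F$ can then match any signs. Hence $\sup_\theta\mathfrak R_{\mu_\theta,n}(\mathfrak F)=1$ for every $n$.

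On the other hand,
$$|e^{-\theta}-e^{-\theta^*}|\le\mathcal D_{\mathfrak F}(\mu_\theta,\mu^*)\le2|\theta-\theta^*|.$$
The lower bound uses $f=\mathbb 1_{\{0\}}$, and the upper bound couples the two laws through an independent Poisson increment. Thus (C2) holds with $L=1$, and $E_n\subseteq(0,\theta^*+1]$ once $\bar\varepsilon_n$ is small. For $\theta$ in this interval, the Cauchy–Schwarz inequality gives
$$\mathfrak R_{\mu_\theta,n}(\mathfrak F)=\sum_{k\ge0}\mathbb E\Big|\frac1n\sum_{i=1}^n\epsilon_i\mathbb 1\{x_i=k\}\Big|\le\frac1{\sqrt n}\sum_{k\ge0}\Big[\frac{(\theta^*+1)^k}{k!}\Big]^{1/2}=\mathcal O(n^{-1/2}).$$
Proposition 1, with $M_n=n$ and $\bar\varepsilon_n=[\log(n)/n]^{1/2}$, gives concentration at rate $[\log(n)/n]^{1/2}$, whatever the tails of the prior.

One may ask whether the remaining exponential estimate could also be replaced by something cruder. The next result shows that its constant cannot be improved even for coin tossing, so the term of the radius that it produces has no slack.

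**Proposition 2 (Sharpness of the exponent)** *For every $\kappa\in(0,2)$, the last assertion of Theorem 1 becomes false if $2b^2$ in (3) is replaced by $\kappa b^2$. This remains so if $2\mathfrak R_n(\mathfrak F)$ is added to the radius.*

### 3.2 Robustness

Legramanti et al. (2022, Theorem 2) deduce robustness to Huber contamination from their concentration theorem by the triangle inequality. Their deduction applies unchanged to (3), so this result does not need (2) either.

**Corollary 1 (Robustness)** *In the setting of Theorem 1, suppose that $\mu^*=(1-\alpha_n)\mu_{\theta^*}+\alpha_n\mu_C$, with $\theta^*\in\Theta$, $\alpha_n\in[0,1)$ and $\mu_C$ arbitrary. With $\mathbb P_{y_{1:n}}$–probability at least $1-6\mathfrak R_n(\mathfrak F)/\bar\varepsilon_n$, for every $M_n>1$,*
$$\pi_n^{(\varepsilon_n)}\bigg(\bigg\{\theta:\mathcal D_{\mathfrak F}(\mu_\theta,\mu_{\theta^*})>4b\alpha_n+\frac{4\bar\varepsilon_n}3+\Big[\frac{2b^2}n\log\frac{M_n}{\bar\varepsilon_n^L}\Big]^{1/2}\bigg\}\bigg)\le\frac{2\cdot3^L}{c_\pi M_n}.$$

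## 4 Discussion

The proof separates the roles of the two conditions on $\mathfrak F$. The Rademacher complexity determines a tolerance at which nearly optimal parameters are still accepted. Boundedness alone makes the acceptance probability decay once $\mu_\theta$ is farther than this tolerance from the observed empirical distribution. Enlarging $\mathfrak F$ can only make rejection more likely, which explains why its size does not enter the second bound.

The earlier proof also gives an exponential bound on the probability of the exceptional set of observed samples, although this is not part of the stated theorem. Our first–moment bound $6\mathfrak R_n(\mathfrak F)/\bar\varepsilon_n$ is asymptotically weaker. However, we prove (3) for every sample with $\mathcal D_{\mathfrak F}(\hat\mu_{y_{1:n}},\mu^*)\le\bar\varepsilon_n/3$, which is exactly the event used by Legramanti et al. (2022). Any sharper estimate of its probability, including theirs, therefore applies to (3). For the same reason, the asymptotic conclusion holds for dependent observed data whenever this event has probability tending to one. Independence of the synthetic data is used in both main steps of the proof, and we do not address its removal.

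## A Proofs

**Proof of Theorem 1.** Abbreviate $\mathcal D=\mathcal D_{\mathfrak F}$ and $\hat\mu_x=\hat\mu_{x_{1:n}}$. The two standard computations involved, symmetrization (e.g., Wainwright, 2019, Section 4.2) and Hoeffding's lemma (as proved in Boucheron et al., 2013, Lemma 2.2), are carried out where they occur.

*Step 1: nearly optimal parameters are often accepted.* Let $x_{1:n}$ and $x'_{1:n}$ be independent i.i.d. samples from any $\mu$. By Jensen's inequality, and because exchanging $x_i$ with $x_i'$ preserves their joint law,
$$\mathbb E\,\mathcal D(\hat\mu_x,\mu)\le\mathbb E\,\mathcal D(\hat\mu_x,\hat\mu_{x'})=\mathbb E\sup_{f\in\mathfrak F}\Big|\frac1n\sum_{i=1}^n\epsilon_i[f(x_i)-f(x_i')]\Big|\le2\mathfrak R_{\mu,n}(\mathfrak F).$$
Markov's inequality then gives
$$\mathbb P\big[\mathcal D(\hat\mu_x,\mu)>\bar\varepsilon_n/3\big]\le6\mathfrak R_n(\mathfrak F)/\bar\varepsilon_n\le1/2.\tag{4}$$
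By (4) with $\mu=\mu^*$, it suffices to prove (3) for a fixed $y_{1:n}$ with $\mathcal D(\hat\mu_y,\mu^*)\le\bar\varepsilon_n/3$.

Suppose that $\mathcal D(\mu_\theta,\mu^*)\le\varepsilon^*+\bar\varepsilon_n/3$. By the triangle inequality, every $z_{1:n}$ with $\mathcal D(\hat\mu_z,\mu_\theta)\le\bar\varepsilon_n/3$ is accepted. Hence $a_n(\theta)\ge1/2$ by (4), and (C2) yields
$$\int_\Theta a_n\,d\pi\ge\frac{c_\pi}2\Big(\frac{\bar\varepsilon_n}3\Big)^L.\tag{5}$$

*Step 2: one function rejects a distant parameter.* Let $t>0$, and fix $\theta$ with $\mathcal D(\mu_\theta,\mu^*)>\varepsilon^*+4\bar\varepsilon_n/3+t$. Then $\mathcal D(\mu_\theta,\hat\mu_y)>\varepsilon_n+t$, so some $f\in\mathfrak F\cup(-\mathfrak F)$ satisfies
$$\hat\mu_yf-\mu_\theta f>\varepsilon_n+t.$$
This $f$ does not depend on $z_{1:n}$. Acceptance requires $\hat\mu_zf\ge\hat\mu_yf-\varepsilon_n$, and hence $\hat\mu_zf-\mu_\theta f>t$.

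Put $\psi(\lambda)=\log\int e^{\lambda(f-\mu_\theta f)}d\mu_\theta$. Then $\psi(0)=\psi'(0)=0$. Moreover, $\psi''(\lambda)$ is the variance of $f$ under the probability measure proportional to $e^{\lambda f}d\mu_\theta$, which is at most $b^2$. Thus $\psi(\lambda)\le b^2\lambda^2/2$. Markov's inequality and independence give, with $\lambda=t/b^2$,
$$a_n(\theta)\le\mathbb P_{z_{1:n}}[\hat\mu_zf-\mu_\theta f>t]\le e^{n[\psi(\lambda)-\lambda t]}\le e^{-nt^2/2b^2}.\tag{6}$$
This bound holds for each such $\theta$ separately, so no measurable choice of $f$ is needed.

*Step 3: the ratio.* Take $t=[(2b^2/n)\log(M_n/\bar\varepsilon_n^L)]^{1/2}$, which is positive since $\bar\varepsilon_n\le1<M_n$. For the set in (3), the numerator of (1) is at most $\bar\varepsilon_n^L/M_n$ by (6). Dividing by (5) proves (3).

Finally, if $\bar\varepsilon_n\to0$ and $\bar\varepsilon_n/\mathfrak R_n(\mathfrak F)\to\infty$, the conditions on $\bar\varepsilon_n$ hold for all large $n$, and $6\mathfrak R_n(\mathfrak F)/\bar\varepsilon_n\to0$. $\square$

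**Proof of Proposition 1.** The complexity enters the preceding proof only through (4), which is applied only to $\mu^*$ and to $\mu_\theta$ with $\theta\in E_n$. $\square$

**Proof of Proposition 2.** Let $\mathcal Y=\{-1,1\}$ and let $\mathfrak F$ consist of the identity function. Let $\mu_\theta$ have mean $\theta\in(-1,1)$, let $\pi$ be uniform, and let $\mu^*=\mu_0$. Then $\mathcal D_{\mathfrak F}(\mu_\theta,\mu^*)=|\theta|$ and $\mathfrak R_n(\mathfrak F)\le n^{-1/2}$, so (C1)–(C4) hold with $b=L=c_\pi=1$.

Put $I(\theta)=-\frac12\log(1-\theta^2)$. Since $I(s)\sim s^2/2$ as $s\to0$ and $\kappa<2$, we can choose $0<s<u<v<1$ with $I(v)<s^2/\kappa$. Take $\bar\varepsilon_n=n^{-1/4}$ and $M_n=e^{ns^2/\kappa}$. The modified radius tends to $s$, with or without the term $2\mathfrak R_n(\mathfrak F)$. The set in (3) therefore eventually contains $[u,v]$.

Let $k$ be the number of observations equal to $1$, so that $k/n\to1/2$ almost surely. A synthetic sample with the same count is accepted. By Stirling's formula, almost surely and uniformly in $\theta\in[u,v]$,
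$$a_n(\theta)\ge\binom nk2^{-n}(1+\theta)^k(1-\theta)^{n-k}=e^{-n[I(\theta)+o(1)]}.$$
The denominator of (1) is at most one, so $\pi_n^{(\varepsilon_n)}([u,v])\ge e^{-n[I(v)+o(1)]}$. Almost surely, this exceeds the claimed bound $6/M_n$ for all large $n$. $\square$

**Proof of Corollary 1.** By (C3),
$$\varepsilon^*\le\mathcal D_{\mathfrak F}(\mu_{\theta^*},\mu^*)=\alpha_n\mathcal D_{\mathfrak F}(\mu_{\theta^*},\mu_C)\le2b\alpha_n.$$
Hence, for any $r$, the inequality $\mathcal D_{\mathfrak F}(\mu_\theta,\mu_{\theta^*})>4b\alpha_n+r$ implies $\mathcal D_{\mathfrak F}(\mu_\theta,\mu^*)>\varepsilon^*+r$. The claim follows from (3). $\square$
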